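# ONE AVERAGE OPTIMAL POLICY FOR ALL SUBCRITICAL RISK FACTORS IN CONVEX MARKOV CONTROL UNDER GROWTH CONDITIONS

Claude

*Autonomous unpublished manuscript*

We study the risk-sensitive average cost criterion on a Borel state space, with nonnegative and possibly unbounded costs. The model is convex: the cost is convex, and the dynamics are affine and driven by an observed exogenous Markov chain. Suppose that, for each risk factor in an interval $(0,\bar\gamma)$, the optimality inequality has approximate convex solutions obeying a growth bound and an integrability bound. We construct one deterministic, history-dependent policy that is optimal for all these risk factors at once.

For stabilizable linear systems with additive i.i.d. noise of any law and a convex cost of exact growth order $p\ge1$, the assumption holds for all risk factors below the critical one, beyond which the optimal cost is infinite. If the critical factor is positive, the same policy also minimizes the expected average cost. It also gives the fastest exponential decay of the upper tail of the average cost, at every level except possibly one.

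**1. Introduction and the model.** Risk-sensitive control starts by fixing a risk factor $\gamma>0$. The optimal stationary policy changes with $\gamma$, so it appears that the decision maker must know her attitude to risk before she can act. We show that for a large class of convex models she need not. Under Condition (**H**) below, one policy attains the optimal average cost for every $\gamma\in(0,\bar\gamma)$ and every initial state (Theorem 1). For stabilizable linear systems with convex costs of power growth, Condition (**H**) is automatic below the critical risk factor (Theorem 2). In these systems the same policy solves the large deviation control problem at all levels but at most one (Theorem 3). No Gaussian or quadratic structure is used, and the noise need not have a density.

Our starting point is the paper of Jaśkiewicz [15]. For a fixed $\gamma$, she obtains the optimality inequality and an optimal stationary policy on a Borel space from a pointwise bound on the relative discounted values, her Condition (**B**). We ask whether the policies that her theorem supplies for different risk factors can be merged into one. It turns out that the inequality suffices for this, and the optimality equation is never needed. In a convex model, Condition (**H**) follows from a quantitative form of (**B**) together with an integrability bound (Proposition 3). Condition (**B**) alone is not enough (Example 1).

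The criterion goes back to Howard and Matheson [13] and Jacobson [14]. Existence of optimal policies for a fixed risk factor is treated in [4, 5, 12] for denumerable state spaces and in [7, 10, 15] for general ones; see also the survey [3]. The dependence on the risk factor is studied by Bäuerle, Pitera and Stettner [2]. For finite models they describe the set of factors for which a given stationary policy is optimal. Strategies that are asymptotically optimal for a whole family of problems are familiar in portfolio selection [9], sequential prediction [8] and, for exponential moments, information theory [16]. Remark 1 says what we borrow from this line of work.

The model is described below. Section 2 introduces mixtures of policies and Condition (**H**). Section 3 deals with finitely many risk factors, and Section 4 contains the main result. Linear systems are treated in Section 5, and the assumptions are discussed in Section 6.

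Let $E$ and $U$ be separable Banach spaces and let $Z$ be a Borel space. The control process consists of the following objects.

(i) The *state space* $X$ is a Borel subset of $E\times Z$. We write $x=(y,z)$.

(ii) The set $K\subset X\times U$ of *admissible pairs* is Borel. The class $F$ of Borel maps $f:X\to U$ with $(x,f(x))\in K$ for all $x$ is nonempty.

(iii) The component $\{z_k\}$ is a time-homogeneous Markov chain that is not affected by the actions, and
$$y_{k+1}=\Phi(x_k,a_k,z_{k+1}).$$
Here $\Phi$ is Borel and $(\Phi(x,a,z'),z')\in X$ for $(x,a)\in K$, $z'\in Z$. The resulting *transition law* is denoted by $q$.

(iv) The *cost* $c:K\to[0,\infty)$ is Borel.

CONDITION (**C**). For all $z,z'\in Z$, the set $\{(y,a):((y,z),a)\in K\}$ is convex. On this set $\Phi((y,z),a,z')$ is affine and $c((y,z),a)$ is convex in $(y,a)$.

Let $\Pi$ be the class of all randomized history-dependent policies. Members of $F$ are identified with stationary policies. For $\gamma>0$ and a real random variable $Y$, put
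$$\rho_\gamma(Y)=\frac1\gamma\log Ee^{\gamma Y},\qquad S_n=\sum_{k=0}^{n-1}c(x_k,a_k).$$
The initial state and the policy that determine the expectation will be clear from the context. The risk-sensitive average cost and its least value are
$$J^\gamma(x,\pi)=\limsup_{n\to\infty}\frac1n\rho_\gamma(S_n),\qquad J^*(\gamma)=\inf_{x\in X}\inf_{\pi\in\Pi}J^\gamma(x,\pi).$$

**2. Preliminaries.** Condition (**C**) is assumed throughout Sections 2–4. We shall use Hölder's inequality in the following form. If $\lambda_j>0$, $s_j>0$ and $\sum_j\lambda_j/s_j\le1/\gamma$, then
$$\rho_\gamma\Big(\sum_j\lambda_jY_j\Big)\le\sum_j\lambda_j\rho_{s_j}(Y_j).\tag{1}$$
Indeed, $\exp(\gamma\sum_j\lambda_jY_j)=\prod_j(e^{s_jY_j})^{\gamma\lambda_j/s_j}$, and the exponents add up to at most one. In particular, $\rho_\gamma$, $J^\gamma$ and $J^*(\gamma)$ are nondecreasing in $\gamma$.

Under a deterministic policy, $a_k$ is a Borel function of $(x_0,z_1,\dots,z_k)$. Conversely, any sequence of such functions that keeps $(x_k,a_k)$ in $K$ defines a deterministic policy. We call such a sequence a *plan*. All plans started at one state can be run together on the probability space of $\{z_k\}$, whose filtration is denoted by $\{\mathcal F_k\}$.

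Restricting attention to plans does not change $\inf_\pi J^\gamma(x,\pi)$. To see this, represent a randomized policy as a plan depending on an independent uniform variable. If $J^\gamma(x,\pi)<l$, then $\sum_ne^{-n\gamma l}Ee^{\gamma S_n}<\infty$. By Fubini's theorem the sum remains finite for some fixed value of that variable, and the corresponding plan has cost at most $l$.

LEMMA 1. *Let $\pi^1,\dots,\pi^m$ be plans started at $(y^1,z),\dots,(y^m,z)$, and let $\lambda$ be a probability vector. The actions $a_k=\sum_j\lambda_ja_k^j$ are admissible from $(\sum_j\lambda_jy^j,z)$. Along every path they give*
$$y_k=\sum_j\lambda_jy^j_k,\qquad c(x_k,a_k)\le\sum_j\lambda_jc(x^j_k,a^j_k).$$

PROOF. Use Condition (**C**) and induction on $k$. □

We call this plan the *mixture* of $\pi^1,\dots,\pi^m$ with weights $\lambda$. It averages the actions and involves no randomization.

PROPOSITION 1. *For each $x\in X$, the function $\gamma\mapsto\gamma\inf_\pi J^\gamma(x,\pi)$ is convex on $(0,\infty)$.*

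PROOF. Let $\gamma=t\gamma_1+(1-t)\gamma_2$ with $0<t<1$. Let $\pi$ be the mixture of two plans $\pi^1,\pi^2$ with weights $\lambda_1=t\gamma_1/\gamma$ and $\lambda_2=(1-t)\gamma_2/\gamma$. Since $\lambda_1/\gamma_1+\lambda_2/\gamma_2=1/\gamma$, Lemma 1 and (1) give
$$\gamma J^\gamma(x,\pi)\le t\gamma_1J^{\gamma_1}(x,\pi^1)+(1-t)\gamma_2J^{\gamma_2}(x,\pi^2).$$
Now take the infimum over $\pi^1$ and $\pi^2$. □

Let $0<\bar\gamma\le\infty$ and $\Gamma=(0,\bar\gamma)$. The next condition is in force until the end of Section 4.

CONDITION (**H**). For every $\gamma\in\Gamma$ we have $J^*(\gamma)<\infty$. For every $\gamma\in\Gamma$ and $l>J^*(\gamma)$, there are $f\in F$ and a Borel function $H:X\to[0,\infty)$, convex in $y$, such that:

(H1) $c(x,f(x))+\gamma^{-1}\log\int e^{\gamma H(x')}q(dx'|x,f(x))\le H(x)+l$ for all $x\in X$;

(H2) $H(x)\le C(1+c(x,a))$ on $K$, for some constant $C>0$;

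(H3) for every $R$, the integral $\int e^{\gamma H(x')}q(dx'|x,a)$ is bounded on $\{(x,a)\in K:c(x,a)\le R\}$.

Inequality (H1) is the optimality inequality of [15], with an arbitrarily small error allowed in the constant. No uniformity in $\gamma$ or $l$ is required.

Iterating (H1), we see that under $f$
$$\rho_\gamma(S_n+H(x_n))\le H(x)+nl.\tag{2}$$
Hence $\inf_\pi J^\gamma(x,\pi)=J^*(\gamma)$ for all $x\in X$ and $\gamma\in\Gamma$. By Proposition 1, *$J^*$ is continuous on $\Gamma$*.

A policy that is good for a small risk factor may have infinite cost for a larger one. We therefore keep a cautious policy in reserve.

LEMMA 2. *Let $\alpha\in\Gamma$. There are $g\in F$, a Borel set $D\subset X$, a constant $b\ge0$ and a Borel function $H\ge0$, convex in $y$, with the following properties. The function $H$ satisfies* (H2), *and it satisfies* (H3) *with $\gamma=\alpha$. The function $c(x,g(x))$ is bounded on $D$. Finally,*
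$$c(x,g(x))+\frac1\alpha\log\int e^{\alpha H(x')}q(dx'|x,g(x))\le H(x)+b1_D(x).\tag{3}$$

PROOF. Choose $\eta>0$ with $(1+\eta)\alpha\in\Gamma$. Let $g,H_0,l$ be given by Condition (**H**) for the risk factor $(1+\eta)\alpha$. Put $H=(1+\eta)H_0$ and $b=(1+\eta)l$. Multiplying (H1) by $1+\eta$ shows that the left side of (3) is at most $H(x)+b-\eta c(x,g(x))$. Take $D=\{x:\eta c(x,g(x))\le b\}$. □

We call $(g,H,D,b)$ a *reserve at level $\alpha$*. As in (2), under $g$ we have
$$\rho_\gamma(S_n+H(x_n))\le H(x)+nb,\qquad 0<\gamma\le\alpha.\tag{4}$$

**3. A solution for finitely many risk factors.** In this section we fix $\alpha\in\Gamma$ and a reserve at level $\alpha$. The constant in (H2) for its function $H$ is denoted by $C$. Lemmas 3 and 4 give two ways of passing from a plan to the reserve. Proposition 2 combines them with exponential weighting.

A sudden switch to $g$ at time $N$ has the price $H(x_N)$, which need not have the required exponential moment. Convexity allows us to switch a fraction $1/T$ of the system at a time.

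LEMMA 3. *Let $\pi$ be a plan and let $N\ge T\ge1$ be integers. There is a plan $\pi'$ that takes the same actions as $\pi$ before time $N-T$ and satisfies*
$$\rho_\gamma(S'_N+H(x'_N))\le(1+C/T)\rho_s(S_N)+C+Tb$$
*for every initial state and all $\gamma,s>0$ with $\gamma(1+C/T)\le s\le\alpha$. Primes refer to $\pi'$.*

PROOF. For $j=1,\dots,T$, let $\pi^j$ follow $\pi$ before time $N-j$ and $g$ from that time on. Put
$$Y_j=S^j_N+H(x^j_N)-H(x_{N-j}).$$
Conditioning on $\mathcal F_{N-j}$ and using (4), we get
$$\rho_s(Y_j)\le\rho_s(S_{N-j})+jb\le\rho_s(S_N)+Tb.$$
Let $\pi'$ be the mixture of $\pi^1,\dots,\pi^T$ with equal weights. By Lemma 1, the convexity of $H$ and (H2),
$$S'_N+H(x'_N)\le\frac1T\sum_{j=1}^T\big(Y_j+H(x_{N-j})\big)\le\frac1T\sum_{j=1}^TY_j+\frac CTS_N+C.$$
The weights on the right add up to $1+C/T\le s/\gamma$. So (1) applies with all $s_j=s$ and gives the claim. □

The second device is an emergency switch. Its thresholds are chosen one after another, each much larger than the preceding ones.

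LEMMA 4. *Let $N\ge1$, $M>0$, $\delta>0$ and $0<\theta<\alpha$. There are positive numbers $R_0,\dots,R_N$ with the following property.*

*Let $\pi$ be a plan, and let $\zeta_t$ be a Borel function of $(x_0,z_1,\dots,z_t)$ for $0\le t\le N$. Assume that $\zeta_t\ge c(x_t,a_t)$ for $t<N$ and $\zeta_N\ge H(x_N)$. Put*
$$\tau=\min\{t\le N:\zeta_t>R_t\},\qquad\min\varnothing=\infty.$$
*Let $\pi'$ follow $\pi$ before time $\tau$ and $g$ from time $\tau$ on. Then, for every initial state at which $E\zeta_t\le M$ for all $t\le N$,*
$$E\big[e^{\gamma(S'_N+H(x'_N))};\,\tau\le N\big]\le\delta,\qquad0\le\gamma\le\theta.\tag{5}$$

PROOF. Let $\kappa(R)$ be a bound in (H3) for $\gamma=\alpha$. Put $R_0=M$. Since $\zeta_0$ is determined by the initial state, $\tau\ge1$.

Suppose that $R_0,\dots,R_{t-1}$ have been chosen. The event $\{\tau\ge t\}$ belongs to $\mathcal F_{t-1}$. On this event $c(x_k,a_k)\le R_k$ for all $k<t$, so
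$$E[e^{\alpha H(x_t)};\tau\ge t]\le\kappa(R_{t-1}).$$
By (4), Hölder's inequality and Markov's inequality,
$$\begin{aligned}E\big[e^{\theta(S'_N+H(x'_N))};\tau=t\big]&\le e^{\theta(R_0+\dots+R_{t-1}+Nb)}E[e^{\theta H(x_t)};\tau=t]\\&\le e^{\theta(R_0+\dots+R_{t-1}+Nb)}\kappa(R_{t-1})^{\theta/\alpha}(M/R_t)^{1-\theta/\alpha}.\end{aligned}$$
Choose $R_t$ so that the last expression is at most $\delta/N$. Summing over $t$ proves (5) for $\gamma=\theta$. The remaining cases follow because $S'_N+H(x'_N)\ge0$. □

On $\{\tau=\infty\}$ the two plans coincide and $S_N+H(x_N)\le R_0+\dots+R_N$. Taking $\gamma=0$ in (5) gives $P(\tau\le N)\le\delta$.

PROPOSITION 2. *Let $\gamma_1,\dots,\gamma_m\in(0,\alpha)$ and $d_i>J^*(\gamma_i)$. There are a plan $\sigma$ and a constant $B$ such that, under $\sigma$,*
$$\rho_{\gamma_i}(S_n)\le H(x)+B+nd_i\qquad\text{for all }x\in X,\ n\ge0,\ i\le m.$$

PROOF. *Step 1: a plan for each risk factor.* By the continuity of $J^*$, there are $\varepsilon>0$ and $s_i\in(\gamma_i,\alpha)$ with $J^*(s_i)<d_i-3\varepsilon$. Let $f_i,H_i$ be given by Condition (**H**) for the risk factor $s_i$ and the constant $d_i-3\varepsilon$. By (H2) and Lemma 2, each $H_i$ is bounded on $D$.

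Choose $T$ such that, for all $i$,
$$\gamma_i(1+C/T)\le s_i,\qquad(1+C/T)(d_i-3\varepsilon)<d_i-2\varepsilon.$$
Apply (2) and Lemma 3 to each $f_i$, with a sufficiently large common horizon $L$. We obtain plans $\pi^i$ for which the variables $\ell_i=S^i_L+H(x^i_L)$ satisfy
$$\rho_{\gamma_i}(\ell_i)\le L(d_i-2\varepsilon),\qquad x\in D.\tag{6}$$

Put $\zeta_t=\max_ic(x^i_t,a^i_t)$ for $t<L$ and $\zeta_L=\max_iH(x^i_L)$. By (6) and Jensen's inequality, $E\zeta_t\le M:=L\sum_id_i$ for $x\in D$. These variables dominate the corresponding quantities for every mixture of $\pi^1,\dots,\pi^m$. Take $\delta>0$ so small that
$$e^{\gamma_iL(d_i-2\varepsilon)}+\delta\le e^{\gamma_iL(d_i-\varepsilon)},\qquad i\le m.$$
Let $R_0,\dots,R_L$ and $\tau$ be as in Lemma 4 with $\theta=\max_i\gamma_i$. Put $R=\sum_tR_t$ and $\nu=2\varepsilon L/R^2$.

*Step 2: definition of $\sigma$.* The plan proceeds in rounds.

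- A round that starts outside $D$ is *short*. It consists of one step of $g$.
- A round that starts in $D$ is *long* and lasts $L$ steps. The controller simulates $\pi^1,\dots,\pi^m$ from the current state. She follows their mixture with weights $p=(p_i)$ before time $\tau$, and uses $g$ for the rest of the round.

A long round is *regular* if $\tau=\infty$ in it. In a regular round the simulation yields a vector $\ell=(\ell_i)\in[0,R]^m$. At the start of each long round, $p_i$ is taken proportional to $\exp(-\nu\sum\ell_i)$, where the sum extends over all earlier regular rounds.

*Step 3: a pathwise bound.* Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$, in each regular round
$$\log\sum_ip_ie^{-\nu\ell_i}\le-\nu\,p\cdot\ell+\nu^2R^2/2.$$
Summed over the first $k$ regular rounds, the left sides telescope to $\log\big(m^{-1}\sum_i\exp(-\nu\sum\ell_i)\big)$. Thus, for each $i$, the sums over these rounds satisfy
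$$\sum p\cdot\ell\le\sum\ell_i+\frac{\log m}\nu+\varepsilon Lk.\tag{7}$$

Let $t_0=0$ and let $t_j$ be the end of round $j$. Let $\Delta_j$ be the increment of $S_n+H(x_n)$ during that round. In a regular round $\Delta_j\le p\cdot\ell$, by Lemma 1 and because $H$ is convex and nonnegative. Define $\Delta^i_j=\ell_i$ in regular rounds and $\Delta^i_j=\Delta_j$ in all other rounds. By (7),
$$S_{t_j}\le H(x)+\frac{\log m}\nu+\varepsilon t_j+\sum_{k\le j}\Delta^i_k.\tag{8}$$

*Step 4: a supermartingale.* The length of a round is known when it starts. We claim that
$$E\big[e^{\gamma_i\Delta^i_j}\,\big|\,\mathcal F_{t_{j-1}}\big]\le e^{\gamma_i(t_j-t_{j-1})(d_i-\varepsilon)}.\tag{9}$$
In a short round the left side is at most one, by (3), and $d_i-\varepsilon>0$. In a long round we use the strong Markov property. By (6), the regular outcomes contribute at most $e^{\gamma_iL(d_i-2\varepsilon)}$. By (5), the other outcomes contribute at most $\delta$. This proves (9).

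Consequently,
$$W_j=\exp\Big\{\gamma_i\sum_{k\le j}\Delta^i_k-\gamma_it_j(d_i-\varepsilon)\Big\}$$
is a supermartingale with respect to $\{\mathcal F_{t_j}\}$, and $W_0=1$. The index $j(n)=\min\{j:t_j\ge n\}$ is a stopping time bounded by $n$, and $t_{j(n)}\le n+L$. From (8) and $c\ge0$,
$$S_n\le H(x)+\frac{\log m}\nu+(n+L)d_i+\frac1{\gamma_i}\log W_{j(n)}.$$
Since $EW_{j(n)}\le1$, the result follows with $B=\nu^{-1}\log m+L\max_id_i$. □

**4. A solution for all risk factors.** We can now state the main result.

THEOREM 1. *Assume* (**C**) *and* (**H**). *There is a deterministic policy $\widehat\pi$ such that*
$$J^\gamma(x,\widehat\pi)=\inf_{\pi\in\Pi}J^\gamma(x,\pi)=J^*(\gamma)\qquad\text{for all }x\in X\text{ and all }\gamma\in\Gamma.$$

REMARK 1. (a) Theorem 1 in [15] needs no convexity and yields a stationary policy, but that policy depends on $\gamma$. Example 1 below shows that, for simultaneous optimality, neither convexity nor dependence on the history can be given up.

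(b) Inequality (7) is the standard bound for exponential weights [8]. Averaging the actions of competing strategies is the idea behind Cover's universal portfolio [9]. Merhav [16] discusses strategies that are universal for exponential moments in information theory. The closest control result known to us is that of Agarwal et al. [1]. For linear systems with bounded disturbances and convex costs, they obtain sublinear pathwise regret against a class of stable linear feedbacks. Such a bound passes directly to exponential moments. In Theorem 1 the comparison is with all policies, and costs and disturbances may be unbounded. One large disturbance can then outweigh all previous costs, and Lemmas 3 and 4 are needed to deal with this.

(c) Bounds of type (H2), in which a value function is dominated by the one-step cost, are used in receding horizon control; see [11].

PROOF OF THEOREM 1. We cannot simply concatenate plans from Proposition 2. A single step of an early plan may already have an infinite exponential moment for a risk factor considered later. Each stage of the construction therefore also revises the earlier stages on an event of small probability.

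Fix $f\in F$. The Borel sets $\{x:m\le c(x,f(x))<m+1\}$, $m=0,1,\dots$, partition $X$. A plan may depend on the initial state, so it suffices to treat one nonempty set $X_0$ of this partition. All estimates below are uniform over initial states in $X_0$. Every function satisfying (H2) is bounded on $X_0$.

Enumerate the rational pairs $(\gamma_i,d_i)$ with $\gamma_i\in\Gamma$ and $d_i>J^*(\gamma_i)$. We construct plans $\pi_k$ and constants $B_i\ge2$ with the following properties.

(a) For each $i\le k$ there are $s_i\in(\gamma_i,\bar\gamma)$, $l_i\in[0,d_i)$ and $B'\ge0$, all allowed to depend on $k$, such that $\rho_{s_i}(S_n)\le B'+nl_i$ under $\pi_k$ for all $n$.

(b) Under $\pi_k$, $Ee^{\gamma_iS_n}\le(B_i-2^{-k})e^{\gamma_id_in}$ for all $n$ and all $i\le k$.

(c) With probability at least $1-2^{-k}$, the plans $\pi_k$ and $\pi_{k+1}$ take the same actions at times $0,\dots,k$.

The continuity of $J^*$ and Proposition 2 give a plan $\pi_1$ satisfying (a). Then (b) holds if $B_1$ is large enough.

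Suppose that $\pi_k$ and $B_1,\dots,B_k$ have been constructed. For $i\le k$, choose $u_i\in(\gamma_i,s_i)$ and $e_i\in(l_i,d_i)$. By (a), $J^*(u_i)\le l_i<e_i$. By continuity, choose also $u_{k+1}\in(\gamma_{k+1},\bar\gamma)$ and $e_{k+1}$ with $J^*(u_{k+1})<e_{k+1}<d_{k+1}$.

Fix a reserve at a level $\alpha\in\Gamma$ greater than all the $s_i$ and $u_i$. Proposition 2 gives a plan $\sigma$ under which
$$\rho_{u_i}(S_n)\le H(x)+B+ne_i,\qquad x\in X,\ n\ge0,\ i\le k+1.\tag{10}$$

Choose $T$ with $u_i(1+C/T)\le s_i$ and $(1+C/T)l_i\le e_i$ for $i\le k$. Let $N>T+k$ be an integer, to be fixed below. Lemma 3 turns $\pi_k$ into a plan $\pi'$ with
$$\rho_{u_i}(S'_N+H(x'_N))\le B''+Ne_i,\qquad i\le k,\tag{11}$$
where $B''\ge0$ does not depend on $N$.

Now apply Lemma 4 to $\pi'$. Take for $\zeta_t$ its own costs and for $\zeta_N$ the value $H(x'_N)$, and put
$$M=B''+Ne_1,\qquad\theta=\max_{i\le k+1}u_i,\qquad\delta=2^{-k-1}.$$
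Let $\pi_{k+1}$ follow the resulting plan before time $N$, and then follow $\sigma$ started afresh at $x_N$. By (5) and (11), under $\pi_{k+1}$ we have
$$Ee^{u_i(S_N+H(x_N))}\le e^{u_i(B''+Ne_i)}+1\le2e^{u_i(B''+Ne_i)},\qquad i\le k.$$
For $n\ge N$ we combine this with (10). For $N-T\le n<N$ we use $S_n\le S_N$. In both cases
$$\rho_{u_i}(S_n)\le B'''+ne_i,\qquad n\ge N-T,\ i\le k,\tag{12}$$
where $B'''$ does not depend on $N$. Fix $N$ so large that $B'''\le(N-T)(d_i-e_i)$ for all $i\le k$.

We check the three properties, starting with $i\le k$. Property (a) follows from (12), since $S_n$ is nondecreasing in $n$. If $n\ge N-T$, then (12) gives $\rho_{\gamma_i}(S_n)\le nd_i$, which implies (b). If $n<N-T$, then $S_n$ has the same value under $\pi_k$ and $\pi_{k+1}$ on $\{\tau=\infty\}$. By (5), under $\pi_{k+1}$,
$$Ee^{\gamma_iS_n}\le(B_i-2^{-k})e^{\gamma_id_in}+2^{-k-1}\le(B_i-2^{-k-1})e^{\gamma_id_in}.$$

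For $i=k+1$, Lemma 4 gives
$$Ee^{u_{k+1}(S_N+H(x_N))}\le e^{u_{k+1}(R_0+\dots+R_N)}+1.$$
Together with (10) this proves (a), and (b) follows for a sufficiently large $B_{k+1}$. Finally, (c) holds because $N-T>k$ and $P(\tau\le N)\le\delta$. The induction is complete.

Define $\widehat\pi$ as follows. If, for each time up to and including $t$, the action of $\pi_k$ is eventually constant in $k$, then at time $t$ the plan $\widehat\pi$ takes the eventual value. Otherwise it takes $f(x_t)$. This rule is Borel and admissible. By (c) and the Borel–Cantelli lemma, the first case occurs almost surely for all $t$. Fatou's lemma and (b) then give
$$Ee^{\gamma_iS_n}\le B_ie^{\gamma_id_in}$$
under $\widehat\pi$, for all $i$ and $n$.

Hence $J^\gamma(x,\widehat\pi)\le d_i$ whenever $\gamma\le\gamma_i$. Since $J^*$ is continuous, the infimum of these $d_i$ is $J^*(\gamma)$. □

**5. Linear systems with convex costs.** Let states and actions range over two Euclidean spaces, without constraints, and let
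$$x_{k+1}=\mathsf Ax_k+\mathsf Ba_k+w_k,$$
where the $w_k$ are i.i.d. with an arbitrary law.

CONDITION (**L**). There is a matrix $\mathsf K$ such that $\mathsf A+\mathsf{BK}$ has spectral radius less than one. The cost $c\ge0$ is convex, and for some $p\ge1$ and $C_0>0$,
$$C_0^{-1}|v|^p-C_0\le c(v)\le C_0(1+|v|^p),\qquad v=(x,a).$$

This model satisfies (**C**) once we adjoin the coordinate $z_{k+1}=w_k$. That coordinate can be read off the history and affects neither costs nor later transitions, so we omit it. Define the *critical risk factor*
$$\bar\gamma=\sup\{\gamma>0:J^*(\gamma)<\infty\},\qquad\sup\varnothing=0.$$
Under the feedback $\mathsf K$, Young's convolution inequality bounds $S_n$ by a constant multiple of $n+|x_0|^p+\sum_{k<n}|w_k|^p$. Thus $\bar\gamma>0$ if $Ee^{t|w_0|^p}<\infty$ for some $t>0$, and $\bar\gamma=\infty$ if this holds for all $t$.

THEOREM 2. *Assume* (**L**) *and $\bar\gamma>0$. Then* (**H**) *holds on $\Gamma=(0,\bar\gamma)$. Hence one deterministic policy $\widehat\pi$ is optimal from every state for every $\gamma\in(0,\bar\gamma)$. From every state, this policy also minimizes $\limsup_nn^{-1}ES_n$.*

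PROOF. *Step 1: changing the initial state.* By convexity and the upper bound in (**L**), the subgradients of $c$ at $v$ are bounded by a constant multiple of $(1+|v|)^{p-1}$. Young's inequality and the lower bound in (**L**) then give, for each $\eta>0$, a constant $C'_\eta$ such that
$$c(v+v')\le(1+\eta)c(v)+\eta+C'_\eta|v'|^p.$$
Take a plan started at $x$. From another state $x'$, add $\mathsf K(\mathsf A+\mathsf{BK})^k(x'-x)$ to its action at time $k$. The two trajectories differ by $(\mathsf A+\mathsf{BK})^k(x'-x)$, which decays geometrically. Therefore the costs of the new plan satisfy, on every path,
$$S'_n\le(1+\eta)S_n+\eta n+C_\eta|x'-x|^p.\tag{13}$$

Write $\varphi(\gamma,x)=\inf_\pi J^\gamma(x,\pi)$. By (13),
$$\varphi(\gamma,x')\le(1+\eta)\varphi((1+\eta)\gamma,x)+\eta.$$
So $\varphi(\cdot,x)$ is finite on $\Gamma$ for every $x$. By Proposition 1 it is continuous there. Letting $\eta\to0$, we find that $\varphi(\gamma,x)=J^*(\gamma)$ for all $x$ and all $\gamma\in\Gamma$.

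*Step 2: Condition* (**H**). For $\gamma\in\Gamma$ and $l>J^*(\gamma)$, put
$$U_{\gamma,l}(x)=\inf\sum_{n=0}^\infty e^{-n\gamma l}Ee^{\gamma S_n},$$
where the infimum is over plans started at $x$. Then $1\le U_{\gamma,l}<\infty$. By Lemma 1 and Hölder's inequality, $\log U_{\gamma,l}$ is convex, and hence continuous. Conditioning on $w_0$ gives
$$U_{\gamma,l}(x)\ge1+\inf_ae^{\gamma(c(x,a)-l)}EU_{\gamma,l}(\mathsf Ax+\mathsf Ba+w_0).\tag{14}$$

By the continuity of $J^*$, choose $\eta>0$ and $l'$ such that $s=(1+\eta)\gamma\in\Gamma$, $l'>J^*(s)$ and $sl'+\gamma\eta\le\gamma l$. Then (13) implies
$$U_{\gamma,l}(x')\le e^{\gamma C_\eta|x'-x|^p}U_{s,l'}(x).\tag{15}$$
Put $H=\gamma^{-1}\log U_{\gamma,l}$. Taking $x=0$ in (15) and using (**L**), we obtain (H2).

Inequality (14) for $U_{s,l'}$ shows that $EU_{s,l'}(\xi_0+w_0)<\infty$ for some point $\xi_0$. By (15),
$$U_{\gamma,l}(\xi+w_0)\le e^{\gamma C_\eta|\xi-\xi_0|^p}U_{s,l'}(\xi_0+w_0).$$
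Dominated convergence shows that $EU_{\gamma,l}(\xi+w_0)$ is finite and continuous in $\xi$. The sets $\{c\le R\}$ are compact, so (H3) holds.

Finally, fix a dense sequence of actions. Let $f(x)$ be its first term $a$ for which the expression under the infimum in (14) is less than $U_{\gamma,l}(x)$. Such a term exists by (14) and continuity. The map $f$ is Borel and satisfies (H1). Theorem 1 now gives $\widehat\pi$.

*Step 3: the expected average cost.* By Jensen's inequality, the expected average cost of $\widehat\pi$ is at most $J^*(\gamma)$ for each $\gamma\in\Gamma$. Suppose that some policy has expected average cost less than $d-4\varepsilon$ from some state, where $\varepsilon>0$. It suffices to show that $J^*(\gamma)\le d$ for small $\gamma$.

Fix a reserve at some level $\alpha\in\Gamma$. Its set $D$ is bounded. Fixing the randomization and using (13), we find for each large $L$ a plan with $ES_L\le L(d-3\varepsilon)$ on $D$. The proof of Lemma 3 remains valid with expectations in place of $\rho_\gamma$ and $\rho_s$. So, for suitable $T$ and $L$, there is a plan with $E\ell_1\le L(d-2\varepsilon)$ on $D$, where $\ell_1=S_L+H(x_L)$.

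Run the construction of Proposition 2 with this plan, taking $m=1$, $d_1=d$, $\theta=\alpha/2$ and $\delta=\theta\varepsilon L/2$. Let $\gamma\le\min\{\theta,1/R,\varepsilon L/(2R^2)\}$. On regular outcomes use $e^{\gamma\ell_1}\le1+\gamma\ell_1+\gamma^2R^2$. On the others use (5) and the inequality $e^{\gamma u}\le1+(\gamma/\theta)e^{\theta u}$ for $u\ge0$. In a long round, the left side of (9) with $\gamma_1=\gamma$ is then at most
$$1+\gamma L(d-2\varepsilon)+\gamma^2R^2+\gamma\delta/\theta\le e^{\gamma L(d-\varepsilon)}.$$
The rest of that proof is unchanged and gives $J^*(\gamma)\le d$. □

We next show that the optimality of $\widehat\pi$ is not tied to exponential utility. Define
$$I(r)=\sup_{\gamma\in\Gamma}\gamma(r-J^*(\gamma)),\qquad r\in\mathbb R.$$
This function is convex and nondecreasing, with values in $[0,\infty]$. It is therefore right-continuous except possibly at one point.

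THEOREM 3. *Assume* (**L**) *and $\bar\gamma>0$, and let $\widehat\pi$ be as in Theorem 2. If $I$ is right-continuous at $r$, then for every initial state $x$ and every $\pi\in\Pi$,*
$$\lim_{n\to\infty}\frac1n\log P^{\widehat\pi}_x(S_n\ge nr)=-I(r)\le\liminf_{n\to\infty}\frac1n\log P^\pi_x(S_n\ge nr).$$

REMARK 2. Duality between tail probabilities and risk-sensitive values is known for particular investment models [17]. Extremal tail rates for controlled i.i.d. sequences were studied by Shimkin [18]. Here one policy serves all the levels in question, and no differentiability of $J^*$ is assumed.

The lower bound rests on the following lemma. Its proof uses the truncated discounted equation and the generalized lower limit from [15]. Coercivity of the cost is used as in [7, 12].

LEMMA 5. *Assume* (**L**). *Let $\gamma>0$ and let $d$ be a real number with $d<J^*(\gamma)\le\infty$. There are constants $N$ and $B$ such that, with $c^N=\min\{c,N\}$,*
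$$\rho_\gamma\Big(\sum_{k<n}c^N(x_k,a_k)\Big)\ge nd-B$$
*for all $n$, all initial states and all policies.*

PROOF. For $N\ge2$ put $\beta_N=1-1/N$. The map
$$u\mapsto\inf_a\big[\gamma c^N(x,a)+\log Ee^{\beta_Nu(\mathsf Ax+\mathsf Ba+w_0)}\big]$$
is a contraction on the bounded upper semicontinuous functions. Let $u_N$ be its fixed point, and put $h_N=u_N-\inf u_N$ and $\lambda_N=(1-\beta_N)\inf u_N$. Then
$$\lambda_N+h_N(x)=\inf_a\big[\gamma c^N(x,a)+\log Ee^{\beta_Nh_N(\mathsf Ax+\mathsf Ba+w_0)}\big].\tag{16}$$
Since $\beta_Nh_N\le h_N$, the process $\exp\{\gamma\sum_{k<n}c^N(x_k,a_k)+h_N(x_n)-n\lambda_N\}$ is a submartingale under every policy. If $\lambda_N\ge\gamma d$ for some $N$, the claim follows with $B=\sup h_N/\gamma$.

Suppose instead that $\lambda_N<\gamma d$ for all $N$. Define the lower semicontinuous function
$$h(x)=\liminf_{N\to\infty,\ x'\to x}h_N(x')\in[0,\infty].$$
Consider sequences $N_j\to\infty$ and $x^j$ such that $h_{N_j}(x^j)$ has a finite limit $t$. Choose $a^j$ attaining the infimum in (16) to within $1/j$. Then $c^{N_j}(x^j,a^j)$ is bounded, so it equals $c(x^j,a^j)$ for large $j$. By (**L**), a subsequence of $(x^j,a^j)$ converges to some $(x,a)$. We have $h(x)\le t$, and Fatou's lemma gives
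$$\gamma c(x,a)+\log Ee^{h(\mathsf Ax+\mathsf Ba+w_0)}\le\gamma d+t.\tag{17}$$

Since $\inf h_N=0$, we may take $t=0$. This gives a state $x_*$ with $h(x_*)=0$. For any $x$ with $h(x)<\infty$, we may also take $x^j\to x$ and $t=h(x)$. Thus the pairs $(x,a)$ that satisfy (17) with $t=h(x)<\infty$ form a Borel set with nonempty compact sections over $\{h<\infty\}$. Such a set has a Borel selector [6]. Extend it arbitrarily to some $f\in F$. Iterating (17) gives $J^\gamma(x_*,f)\le d$, which contradicts $d<J^*(\gamma)$. □

PROOF OF THEOREM 3. Markov's inequality and Theorem 2 show that the upper limit for $\widehat\pi$ is at most $-I(r)$. By right-continuity, it remains to prove that for every policy and all $r'<r$,
$$\liminf_{n\to\infty}\frac1n\log P^\pi_x(S_n\ge nr')\ge-I(r).\tag{18}$$
We may assume that $r'>0$ and $I(r)<\infty$.

First note that
$$\gamma J^*(\gamma)\ge\gamma r-I(r)\qquad\text{for all }\gamma>0.\tag{19}$$
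On $\Gamma$ this is the definition of $I$. At $\bar\gamma$ it follows by monotonicity, and above $\bar\gamma$ the left side is infinite.

Fix $r''\in(r',r)$ and $\varepsilon>0$, and put $\theta=(I(r)+2\varepsilon)/(r-r'')$. Take a finite grid in $[0,\theta]$ that contains both endpoints and has mesh at most $\varepsilon/r$. Divide time into blocks of length $L$. Let $Y_j$ be the sum of $c^N$ over block $j$. Let $\Lambda_j(\gamma)$ be the logarithm of the conditional expectation of $e^{\gamma Y_j}$, given the history at the start of that block.

By Lemma 5 and (19), we can fix $N$ and then $L$ so that $\Lambda_j(\gamma)\ge L(\gamma r-I(r)-\varepsilon)$ at all grid points, for all blocks and histories. Since $\Lambda_j$ is nondecreasing,
$$\Lambda_j(\gamma)\ge L(\gamma r-I(r)-2\varepsilon),\qquad0\le\gamma\le\theta.\tag{20}$$
The function $\Lambda_j$ is smooth and convex, and $\Lambda_j(0)=0$. Hence $\Lambda_j'(\theta)\ge\Lambda_j(\theta)/\theta\ge Lr''$.

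Let $\vartheta_j$ be the least point of $[0,\theta]$ at which $\Lambda'_j\ge Lr''$. It is a measurable function of the history at the start of block $j$. Either $\vartheta_j=0$ or $\Lambda_j'(\vartheta_j)=Lr''$. In both cases, by (20),
$$\vartheta_j\Lambda'_j(\vartheta_j)-\Lambda_j(\vartheta_j)\le L(I(r)+2\varepsilon).\tag{21}$$

Let $Q_n$ have density $e^{G_n}$ with respect to $P^\pi_x$, where
$$G_n=\sum_{j=1}^{\lfloor n/L\rfloor}\big(\vartheta_jY_j-\Lambda_j(\vartheta_j)\big).$$
Under $Q_n$, the conditional mean of $Y_j$ is $\Lambda'_j(\vartheta_j)\ge Lr''$. The conditional mean of the $j$th term of $G_n$ is the left side of (21). All these variables are uniformly bounded. By Chebyshev's inequality for martingale differences, the event
$$\{S_n\ge nr',\ G_n\le n(I(r)+3\varepsilon)\}$$
has $Q_n$-probability tending to one. Therefore
$$P^\pi_x(S_n\ge nr')\ge(1-o(1))e^{-n(I(r)+3\varepsilon)}.$$
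Letting $\varepsilon\to0$ proves (18). □

**6. A discussion.** We first relate Condition (**H**) to Condition (**B**) of [15]. Assume one of the two sets of compactness–continuity conditions of that paper. In both, the action sets are compact.

- Under (**S**), $c$ is lower semicontinuous and $q$ is setwise continuous in the action.
- Under (**W**), the action sets depend upper semicontinuously on the state, $c$ is lower semicontinuous on $K$ and $q$ is weakly continuous on $K$.

Assume also that some policy has finite average cost from every state. For $\beta\in(0,1)$, Lemma 2 of [15] gives a finite solution $V_\beta\ge0$ of
$$V_\beta(x)=\min_a\Big[\gamma c(x,a)+\log\int e^{\beta V_\beta(x')}q(dx'|x,a)\Big]\tag{22}$$
and a minimizer $f_\beta\in F$. This solution is the increasing limit of the bounded solutions for the costs $\min\{c,N\}$. Put $m_\beta=\inf V_\beta$ and $h_\beta=V_\beta-m_\beta$.

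Condition (**B**) says that $\sup_\beta h_\beta(x)<\infty$ for each $x$. Under (**B**), Theorem 1 of [15] and its proof show that the optimal cost does not depend on the state. They also show that $(1-\beta)m_\beta\to\gamma J^*(\gamma)$ along a sequence $\beta\to1$.

PROPOSITION 3. *Assume* (**C**) *and either* (**S**) *or* (**W**). *Suppose that, for each $\gamma\in\Gamma$, some policy has finite cost from every state, and:*

(i) *$\sup_\beta h_\beta(x)\le C(1+c(x,a))$ on $K$, for some constant $C$;*

(ii) *for each $\beta$ and $R$, the integral $\int e^{\beta h_\beta(x')}q(dx'|x,a)$ is bounded on $\{c\le R\}$.*

*Then* (**H**) *holds. Both* (i) *and* (ii) *are satisfied if $h_\beta(x)$ is bounded in $(\beta,x)$.*

PROOF. By (i), Condition (**B**) holds. So the optimal cost is independent of the state, and $J^*$ is continuous on $\Gamma$ by Proposition 1.

Start the iterates of the operator in (22) at zero. They increase, stay below $V_\beta$, and dominate the corresponding iterates for each truncated cost. Hence they converge to $V_\beta$. Under (**C**) the operator preserves convexity in $y$, so $h_\beta$ is convex in $y$.

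Let $\gamma\in\Gamma$ and $l>J^*(\gamma)$. Choose $s\in(\gamma,\bar\gamma)$ with $sJ^*(s)<\gamma l$, and take $h_\beta,m_\beta,f_\beta,C$ for the risk factor $s$. Choose $\beta$ such that
$$(1-\beta)C\le s-\gamma,\qquad(1-\beta)(C+m_\beta)\le\gamma l.$$
With $a=f_\beta(x)$, equation (22) and (i) give
$$\begin{aligned}sc(x,a)+\log\int e^{\beta h_\beta(x')}q(dx'|x,a)&=h_\beta(x)+(1-\beta)m_\beta\\&\le\beta h_\beta(x)+(s-\gamma)c(x,a)+\gamma l.\end{aligned}$$
Thus $H=\beta h_\beta/\gamma$ and $f=f_\beta$ satisfy (H1). Properties (H2) and (H3) follow from (i) and (ii). □

Three variants of one model mark the limits of Theorem 1.

EXAMPLE 1. Let $Z=\{\circ\}\cup[0,\infty)$, where $\circ$ is an isolated point. Let $X=[0,\infty)\times Z$, $a\in[0,1]$ and $c(x,a)=y$. From $\circ$ the exogenous chain moves to a random point $\xi\in[0,\infty)$. From any other point it returns to $\circ$. For a constant $s>0$, put
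$$\Phi(x,a,\circ)=0,\qquad\Phi(x,a,\xi)=a\xi+(1-a)s.$$
Thus at every second step the controller divides one unit between a random cost $\xi$ and a sure cost $s$.

Write $\psi(\gamma,a)=\log Ee^{\gamma(a\xi+(1-a)s)}$. Conditioning on successive cycles shows that
$$J^*(\gamma)=\frac1{2\gamma}\min_a\psi(\gamma,a).$$
The function $H(y,z)=y+J^*(\gamma)1_{\{z=\circ\}}$ and a minimizing action satisfy (H1) and (H2). Below, the initial state is $(0,\circ)$.

(a) *Memory is needed.* Let $\xi$ take the values $0$ and $1$ with equal probabilities, and let $s=3/4$. Then (H3) holds, so one policy is optimal for all $\gamma>0$. The unique minimizer of $\psi(\gamma,\cdot)$ is $\min\{1,\gamma^{-1}\log3\}$. Put $\gamma_1=\log3$ and $\gamma_2=2\log3$.

Under a randomized Markov policy, the actions in different cycles are independent. Jensen's inequality then gives
$$2\gamma_1J^{\gamma_1}(x,\pi)+2\gamma_2J^{\gamma_2}(x,\pi)\ge\min_a[\psi(\gamma_1,a)+\psi(\gamma_2,a)].$$
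The right side exceeds $2\gamma_1J^*(\gamma_1)+2\gamma_2J^*(\gamma_2)$, because the two minimizers differ. So no Markov policy is optimal for both factors.

(b) *Convexity is needed.* In the model of (a), allow only $a\in\{0,1\}$. Condition (**H**) still holds, and
$$2\gamma J^*(\gamma)=\min\Big\{\log\frac{1+e^\gamma}2,\ \frac{3\gamma}4\Big\}.$$
This function equals $3\gamma/4$ for all large $\gamma$ and is smaller for small $\gamma$, so it is not convex. On the other hand, $\gamma J^\gamma(x,\pi)$ is convex in $\gamma$ for every fixed policy, by Hölder's inequality. Hence no policy is optimal for all $\gamma$.

(c) *Condition* (H3) *is needed, and* (**B**) *cannot replace it.* Let $a\in[0,1]$ and $s=2$, and let $\xi$ be exponential with mean one. Conditions (**C**) and (**W**) hold. Solving (22) gives $h_\beta(y,z)\le\gamma(y+2)$. So part (i) of Proposition 3, and hence (**B**), holds for every $\gamma$.

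A policy with finite cost for $\gamma=2$ must choose $a<1/2$ almost surely at every visit to $\circ$. But
$$\psi(1/2,a)=1-a-\log(1-a/2)$$
is strictly decreasing on $[0,1]$. Such a policy therefore has cost at least $\psi(1/2,1/2)>J^*(1/2)$ for $\gamma=1/2$. No policy is optimal for both factors.

We do not know whether (H2) can be replaced by the boundedness of $H$ on the sublevel sets of $c$. We also make no claim about optimality at the critical factor $\bar\gamma$ itself, or about the speed at which the finite horizon costs of $\widehat\pi$ approach the optimum.
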